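# Optimal Client Ordering in FL-EMA: Tight Nonconvex Bounds and a Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The FL-EMA rule of FSLog follows federated averaging (FedAvg) with an exponential moving average (EMA) taken over the clients in sequence. Its published nonconvex guarantee states that the EMA contributes an error quadratic in the learning rate. We show that this fails for a fixed client order, and we determine what is achievable when the order may change between rounds. We assume smooth losses, bounded variance and bounded gradient dissimilarity. First, we prove a convergence bound in which a discrepancy of the order schedule replaces the EMA term. Second, we prove that with the best schedule this bound is optimal, up to a universal constant, among all ordering rules, including rules that inspect the updates. Optimality holds for constant learning rates in the original range that are not vanishingly small for the given horizon, at least two local steps, and no client holding more than half of the data. Third, we show that the worst-case error can be driven to zero exactly when the EMA is switched off or its normalized weights majorize the data shares. Otherwise we compute the exact error floor. For equal data shares, we obtain the optimal rate of FL-EMA in closed form.

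***Index Terms*—** Client ordering, discrepancy, exponential moving average, federated learning, majorization, nonconvex optimization.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,E,R$ | Numbers of clients ($N\ge2$), local steps and rounds. |
| $p_u>0$ | Data share of client $u$, with $\sum_up_u=1$. |
| $\eta$, $\delta\in[0,1]$ | Learning rate and server EMA coefficient ($\delta_T$ in [1]). |
| $L,\sigma,\zeta,\Delta$ | Bounds on smoothness, noise, dissimilarity and initial gap. |
| $T$, $s$ | $T=\eta LE$ and $s=\zeta+\sigma/\sqrt E$. |
| $\lesssim,\gtrsim,\asymp$ | Comparisons up to universal constants. |

## I. INTRODUCTION

Fault diagnosis in Internet of Things networks relies on logs that are spread over many enterprises and differ from one to the next. FSLog [1] trains a shared model on such logs by federated split learning. Its server averages the client replicas as in FedAvg [2], and then folds them in again, one after another, through an EMA.

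The main theorem of [1] asserts that, for $\eta\le1/(4LE)$,

$$
\mathcal E_R:=\frac1R\sum_{r<R}\mathbb E\|\nabla f(W_r)\|^2\le\frac{4\Delta}{\eta ER}+4\eta L\Gamma\sigma^2+8T^2\zeta^2+8T^2G_f^2\Lambda. \tag{1}
$$

Here $\gamma$ is the vector of effective aggregation weights, $\Gamma=\|\gamma\|^2$, $\Lambda=\|\gamma-p\|^2$, and $G_f^2=\sup_W\sum_u\|\nabla f_u(W)\|^2$. The last term is what distinguishes (1) from a FedAvg bound, and it raises three challenges.

1) *Persistent Bias:* A fixed order favors the same clients in every round. The resulting error does not shrink with $\eta$, so (1) is false as stated (Proposition 1).
2) *Unequal Data Shares:* Shuffling or rotating the clients equalizes their EMA weights, which is the wrong target unless $p$ is uniform.
3) *Adaptive Orders:* The server holds every replica and could choose the order after seeing them. An optimality claim has to cover such rules.

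We leave the local steps, the averaging and the coefficient $\delta$ unchanged, and vary only the order. Our contributions are as follows.

1) Theorem 1 replaces (1) by a valid bound on the same range of $\eta$, without $G_f$. Theorem 2 gives a matching lower bound for every ordering rule when $E\ge2$, $\max_up_u\le1/2$ and $1/R\le T\le1/4$.
2) Let $P_k$ be the sum of the $k$ largest shares. Convergence can be guaranteed if and only if $(1-\delta^N)P_k\le1-\delta^k$ for all $k$. In that case an explicit schedule makes the EMA term $O(\eta^2)$. Otherwise we find the smallest error floor, including its constant.
3) For equal shares, the optimal EMA term is $\Theta(\zeta^2\Lambda\min\{T,\,N\Gamma T^2\})$ in the range of Theorem 2. The same proofs give the optimal client selection rate for FedAvg when at most half of the clients participate per round.

*Article Organization:* Section II reviews earlier work, and Section III proves the upper bound. Section IV contains the lower bounds and their consequences. Section V treats the configuration used by FSLog, and Section VI concludes. The schedules are constructed in the Appendix.

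## II. RELATED WORKS

We group earlier analyses by whether the aggregation weights change over time. Table I compares the error that they attribute to the weights.

**TABLE I. Error due to the EMA weights, up to constants**

| Work | Order | Shares | Range | Error term |
|---|---|---|---|---|
| FSLog [1] | fixed | any | $T\le1/4$ | $T^2G_f^2\Lambda$ (invalid) |
| FedNova [5] | fixed | any | $T\lesssim1$ | constant floor |
| [10], specialized | rotating | equal | $T\lesssim1/N$ | $\zeta^2\Lambda N^3T^2$ |
| [13], [14], only $\delta=0$ | reshuffled | equal | $T\lesssim1/N$ | $\zeta^2NT^2$ |
| This work | best | equal | $T\le1/4$ | $\zeta^2\Lambda\min\{T,N\Gamma T^2\}$ |
| This work | best | any | $T\le1/4$ | $\zeta^2\mathcal D_B^*$ (Definition 1) |

### A. Fixed Weights

*1) Unbiased Weights:* The standard nonconvex FedAvg bounds appear in [3], [4], and they improve under weak convexity [6]. Lower bounds for convex FedAvg are given in [7], [8], and sharp rates for SCAFFOLD under Hessian similarity in [9]. The first three terms of our upper bound have the classical form. Our lower bound on client drift adapts the idea of asymmetric curvature used in [7].

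*2) Biased Weights:* Wang et al. [5] proved that mismatched weights leave an error proportional to a chi-square divergence, and gave a quadratic example. The failure of (1) is an instance of their phenomenon. Our question is how much of this error the order can remove.

### B. Time-Varying Weights

*1) Client Participation:* The closest general result is that of Wang and Ji [10], who analyze weights that balance over windows of $P$ rounds. They require $TP\lesssim1$ and pay $T^2P^2$ times the squared one-round bias. Cyclic participation is studied under the Polyak–Łojasiewicz condition in [11], and with control variates in [12]. These works take the participation pattern as given.

*2) Example Ordering:* At $\delta=0$ only the last client counts, so FL-EMA includes random reshuffling [13] and sequential federated learning [14]. We borrow from [15] the analysis in blocks of about $1/(\eta L)$ steps. The link between ordering and discrepancy underlies [16], and lower bounds for arbitrary permutations of a finite sum appear in [17].

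To our knowledge, no earlier work identifies the best ordering rule for FL-EMA or decides when any rule converges.

## III. ORDERED FL-EMA FRAMEWORK

### A. Workflow

We use the optimization model of [1, Sec. III-D3]. The objective is $f=\sum_up_uf_u$, with $f(W_0)-\inf f\le\Delta$. In round $r$, each client starts from $W_r^{u,0}=W_r$ and takes $E$ steps

$$W_r^{u,e+1}=W_r^{u,e}-\eta\,g_u(W_r^{u,e}).$$

The server sets $V=\sum_up_uW_r^{u,E}$. It then visits each client once, updating $V\leftarrow\delta V+(1-\delta)W_r^{u,E}$. The final value is $W_{r+1}$.

An *ordering rule* selects the visiting order in every round. It may be randomized, and it may depend on the losses and on all past and current updates.

### B. Theoretical Convergence Analysis

The three assumptions are those of [1]. An *instance* is a problem, in any finite dimension, that satisfies them and the gap bound.

**Assumption 1 (Smoothness):** Every $\nabla f_u$ is $L$-Lipschitz.

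**Assumption 2 (Variance):** Each call to $g_u(W)$ uses a fresh independent sample, has mean $\nabla f_u(W)$, and has variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity):** $\sum_up_u\|\nabla f_u(W)-\nabla f(W)\|^2\le\zeta^2$ for all $W$.

Put $\kappa_j=(1-\delta)\delta^{j-1}$ for $j=1,\dots,N$. Unrolling the EMA, as in [1, Lemma 1], gives $W_{r+1}=\sum_u\gamma_{r,u}W_r^{u,E}$, where the order selects a probability vector

$$\gamma_r\in\mathcal G:=\{\delta^Np+\Pi\kappa:\ \Pi\text{ a permutation matrix}\}.$$

Define

$$\Gamma=\max_{\gamma\in\mathcal G}\|\gamma\|^2,\qquad \omega=\kappa_1-\kappa_N,\qquad \chi^2(w)=\sum_u\frac{(w_u-p_u)^2}{p_u},\qquad \chi_*=\min_{w\in\operatorname{conv}\mathcal G}\chi(w).$$

Since $p$ and $\kappa$ are nonnegative, each $\|\gamma\|^2$ lies between $\delta^{2N}\|p\|^2+\|\kappa\|^2$ and twice that number. Hence $\|\gamma\|^2\ge\Gamma/2$ on $\mathcal G$.

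Write $v\prec\kappa$ if the two vectors have equal totals and, for each $k$, the $k$ largest entries of $v$ sum to at most the $k$ largest entries of $\kappa$. Rado's theorem [18] states that $\{v:v\prec\kappa\}$ is the convex hull of the permutations of $\kappa$.

**Lemma 1 (Reachable Weights):** Let $p_1\ge\dots\ge p_N$ and $P_k=p_1+\dots+p_k$. Then $\chi_*=0$ if and only if

$$(1-\delta^N)P_k\le1-\delta^k\qquad(k=1,\dots,N). \tag{2}$$

In general, let $m_u$ be the slope on $[P_{u-1},P_u]$ of the greatest convex minorant of the points $(P_k,1-\delta^k)$, $0\le k\le N$. Then

$$\chi_*^2=\sum_up_u\big(m_u-(1-\delta^N)\big)^2. \tag{3}$$

*Proof:* By Rado's theorem, $p\in\operatorname{conv}\mathcal G$ means $(1-\delta^N)p\prec\kappa$, which is (2).

For (3), put $v_u=p_um_u$. The prefix sums of $v$ are at most those of $\kappa$, with equality at $N$ and at every kink of the minorant. The vector $v$ is nonincreasing along each linear piece. At a kink $k$ we have $v_k\ge\kappa_k\ge\kappa_{k+1}\ge v_{k+1}$. Thus $v\prec\kappa$. For any $v'\prec\kappa$, summation by parts gives

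$$\sum_u(v'_u-v_u)m_u=\sum_{k<N}(m_{k+1}-m_k)\sum_{u\le k}(v_u-v'_u)\ge0,$$

because only kinks contribute. This is the first-order condition for $\delta^Np+v$ to minimize the convex function $\chi^2$. ∎

The value $\chi_*$ describes long-run average weights. Over a finite horizon, it also matters how quickly the average is reached.

**Definition 1 (Schedule Discrepancy):** A *schedule* of length $B$ is a law $\mu$ of a sequence $(\gamma_0,\dots,\gamma_{B-1})\in\mathcal G^B$. It is run by drawing a new sequence for each block of $B$ rounds, independently of everything else. Put $S_k=\sum_{i<k}(\gamma_i-p)$ and $\hat S_{k,u}=S_{k,u}/\sqrt{p_u}$, and define

$$\mathcal D(\mu)=\frac1{B^2}\max_{1\le k\le B}\lambda_{\max}\big(\mathbb E\,\hat S_k\hat S_k^\top\big),\qquad \mathcal D_B^*=\min_\mu\mathcal D(\mu).$$

The number $\mathcal D_B^*$ depends only on $p$, $\delta$ and $B$. For fixed vectors or scalars $a_u$, applying the definition to each coordinate gives

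$$\mathbb E\Big\|\sum_uS_{k,u}a_u\Big\|^2\le B^2\mathcal D(\mu)\sum_up_u\|a_u\|^2. \tag{4}$$

**Lemma 2 (Explicit Schedules):**

(a) For all $p$, $\delta$ and $B$,

$$\chi_*^2\le\mathcal D_B^*\le\chi_*^2+\frac{\omega^2\lceil\log_2N\rceil}{2B^2\min_up_u}.$$

(b) For equal shares, $\Lambda=\|\gamma-p\|^2$ does not depend on the order, and

$$\mathcal D_B^*\asymp\frac{\Lambda\min\{B,N\Gamma\}}{B^2}.$$

The Appendix proves the lemma by constructing schedules that achieve both upper bounds.

We next control the iterates inside one block. Number its rounds $0,\dots,B-1$ and condition on its starting point $X$. Let $\|\cdot\|_2$ denote the conditional root mean square, and set

$$g=\nabla f(X),\quad \alpha=\eta BE,\quad \theta=BT,\quad d=\zeta\sqrt{\mathcal D(\mu)},\quad \nu=\sigma\sqrt{\frac{\Gamma}{BE}},$$

$$\rho=\frac L{BE}\sum_{k<B}\sum_{e<E}\sum_u\gamma_{k,u}\|W_k^{u,e}-X\|.$$

**Lemma 3 (Block Drift):** Let Assumptions 1–3 hold and $\theta\le1/4$. For $0\le k\le B$,

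$$W_k-X=-\alpha\Big(\frac kBg+b_k+n_k\Big),\qquad \|b_k\|_2\le d+\|\rho\|_2,\quad \mathbb En_k=0,\quad \|n_k\|_2\le\nu. \tag{5}$$

Moreover,

$$\|\rho\|_2\le\tfrac43\big[\theta(\|g\|+2d+\nu)+Ts\big]. \tag{6}$$

*Proof:* Put $h_u=\nabla f_u(X)-g$. A stochastic gradient at $W_k^{u,e}$ is the sum of $g$, $h_u$, a noise term, and a remainder of norm at most $L\|W_k^{u,e}-X\|$. Sum these over the first $k$ rounds with weights $\eta\gamma_{i,u}$.

- The $h_u$ give $\eta E\sum_uS_{k,u}h_u$, since $\sum_up_uh_u=0$. By (4), its root mean square is at most $\alpha d$.
- Given the schedule, the noise terms are centered and orthogonal. Their sum has root mean square at most $\eta\sigma\sqrt{BE\Gamma}=\alpha\nu$.
- The remainders have total norm at most $\alpha\rho$.

This proves (5).

To reach $W_k^{u,e}$, add $e$ further steps of client $u$. Take norms and average over $u$ with weights $\gamma_{k,u}$. The $g$ terms still total at most $\alpha\|g\|$, and the remainders still total at most $\alpha\rho$. The additional noise has root mean square at most $\eta\sigma\sqrt E$. The additional $h_u$ terms contribute at most $\eta E\sum_u\gamma_{k,u}\|h_u\|$, and

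$$\frac1B\sum_{k<B}\sum_u\gamma_{k,u}\|h_u\|=\sum_up_u\|h_u\|+\frac1B\sum_uS_{B,u}\|h_u\|$$

has root mean square at most $\zeta+d$ by (4). Averaging over $k$ and $e$ and multiplying by $L$ yields

$$\|\rho\|_2\le\theta(\|g\|+d+\nu+\|\rho\|_2)+T(\zeta+d)+T\sigma/\sqrt E.$$

All second moments are finite and $T\le\theta\le1/4$, so (6) follows. ∎

**Theorem 1 (Nonconvex Convergence of Ordered FL-EMA):** Let Assumptions 1–3 hold. Run any schedule $\mu$ of length $B$ with $\theta=\eta LEB\le1/4$, and put

$$U^2=\frac{\Delta}{\eta ER}+\eta L\Gamma\sigma^2+T^2s^2.$$

Then

$$\mathcal E_R\le\Big(1+\frac BR\Big)\Big[9U+(1+11\theta)\,\zeta\sqrt{\mathcal D(\mu)}\Big]^2. \tag{7}$$

In particular, if $1/(4R)\le T\le1/4$, the best schedule of length $B=\lfloor1/(4T)\rfloor$ gives

$$\mathcal E_R\lesssim\underbrace{\frac{\Delta}{\eta ER}}_{\text{(I) gap}}+\underbrace{\eta L\Gamma\sigma^2}_{\text{(II) noise}}+\underbrace{T^2s^2}_{\text{(III) drift}}+\underbrace{\zeta^2\mathcal D_B^*}_{\text{(IV) order}}. \tag{8}$$

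*Proof:* We treat each block as one inexact gradient step.

*Step 1 (Block Descent):* Smoothness and (5) with $k=B$ give

$$\mathbb Ef(W_B)\le f(X)-\alpha\,\mathbb E\langle g,g+b_B\rangle+\alpha\theta\big(\|g+b_B\|_2^2+\nu^2\big).$$

Use $2\langle g,g+b\rangle=\|g\|^2+\|g+b\|^2-\|b\|^2$, together with $\theta\le1/2$ and $\theta\nu^2=\eta L\Gamma\sigma^2$. The result is

$$\mathbb Ef(W_B)\le f(X)-\frac\alpha2\Big(\|g\|^2-\|b_B\|_2^2-2\eta L\Gamma\sigma^2\Big).$$

*Step 2 (Telescoping):* Extend the run to $J=\lceil R/B\rceil$ full blocks. Let $G^2$ be the average of $\mathbb E\|g\|^2$ over these blocks, and put $A=\frac43[\theta(G+2d+\nu)+Ts]$. Sum Step 1 over the blocks and apply (6) with Minkowski's inequality. This gives $G^2\le2U^2+(d+A)^2$, so $G\le\sqrt2U+d+A$.

*Step 3 (Absorbing the Drift):* We have $\theta\nu\le U/2$ and $Ts\le U$. Therefore

$$A\le\frac{4\theta}3(\sqrt2U+3d+A)+2U.$$

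It follows that $A\le6\theta d+4U$ and $G\le(1+6\theta)d+6U$.

*Step 4 (Rounds Inside a Block):* Fix a position $k<B$. By smoothness and (5), the root mean square of $\|\nabla f(W_k)\|$ over all blocks is at most

$$G+\theta(G+d+A+\nu)\le(1+11\theta)d+9U.$$

Restricting the average from $JB$ rounds to the first $R$ costs a factor $JB/R\le1+B/R$, which proves (7). In (8) we have $B\le R$. ∎

## IV. EVALUATION

We assess Theorem 1 analytically through three research questions (RQs).

1) *RQ1:* Can an adaptive ordering rule improve (8)?
2) *RQ2:* Which error remains as $R\to\infty$, with and without reordering?
3) *RQ3:* Which rate results from tuning $\eta$?

### A. RQ1: Optimality Among All Ordering Rules

**Theorem 2 (Matching Lower Bound):** Let $E\ge2$, $\max_up_u\le1/2$, $T\le1/4$ and $B=\lfloor1/(4T)\rfloor$. If $TR\ge1$, there is an instance on which every ordering rule has

$$\mathcal E_R\gtrsim U^2+\zeta^2\mathcal D_B^*.$$

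If $TR<1$, there is an instance on which every ordering rule has $\mathcal E_R\ge2L\Delta/3$.

*Proof:* We give one instance for each term of (8) and use the one whose term is largest. Put $a=\eta L$.

*Step 1 (Gap):* Give all clients the same scalar loss, whose derivative is $Lx$ clipped to $[-g,g]$. Use exact gradients and start at $g/L+\eta ERg$. Every iterate has gradient $g$. The initial gap is $g^2(1/2+TR)/L$, so we may take $g^2=L\Delta/(1/2+TR)$. This settles term (I) and the case $TR<1$.

From now on $TR\ge1$, so $R\ge4B$. The remaining instances start at their minimizer $0$.

*Step 2 (Noise):* Let $f_u(z)=L\|z\|^2/2$. Let the noise be $\pm\sigma e_i$, with the sign and the coordinate $i$ uniformly random. In a large enough dimension, the event $\mathcal A$ that all $NER$ sampled coordinates differ has probability at least $1/2$. On $\mathcal A$ the noise vectors are orthogonal. Whatever orders are chosen,

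$$\|\nabla f(W_r)\|^2\ge\frac\Gamma2a^2\sigma^2\sum_{j<rE}(1-a)^{2j}\ge\frac{a\Gamma\sigma^2}4\big(1-\exp(-2Tr)\big).$$

Averaging over $r\ge R/2$ gives term (II).

*Step 3 (Drift):* Let $x$ be the first coordinate of $z$, and set

$$f(z)=\frac L4\|z\|^2+\frac L{12}x\|z\|,\qquad f_u(z)=f(z)+\langle h_u,z\rangle.$$

The function $x\|z\|$ is $C^1$, and its Hessian has norm at most $3$ away from $0$. Hence $f$ is $L$-smooth and $L/4$-strongly convex. Also $\partial_xf\ge Lx/2+L\|z\|/12$.

Since $\max_up_u\le1/2$, a closed planar polygon with side lengths $p_u$ exists, possibly degenerate. We can therefore choose the $h_u$ in coordinates 2 and 3 with $\|h_u\|=\zeta$ and $\sum_up_uh_u=0$. Place the noise of Step 2 on further coordinates, and work on $\mathcal A$.

Consider the path $z_0,\dots,z_E$ of any client in any round. Put $Z=\sum_{e<E}\|z_e\|$ and $j=\lfloor E/2\rfloor\ge E/3$. Summing the $j$ updates from $z_e$ to $z_{e+j}$ gives

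$$\|z_e\|+\|z_{e+j}\|+aZ\ge\eta\sqrt{j^2\zeta^2+j\sigma^2}\ge\eta js/\sqrt2\qquad(0\le e<j).$$

Summing over $e<j$ shows that $Z\gtrsim\eta E^2s$. The first coordinate obeys $x_{e+1}\le(1-a/2)x_e-a\|z_e\|/12$, and $(1-a/2)^E\ge1-T/2\ge7/8$. Thus, for a universal $c>0$,

$$x_E\le(1-a/2)^Ex_0-cT^2s/L.$$

This holds for every client, so it survives any choice of aggregation weights. The first coordinate of $W_r$ is therefore at most $-(cT^2s/L)\sum_{i<r}(1-T/2)^i$. For $r\ge R/2$ the sum is $\gtrsim1/T$. Strong convexity gives $\|\nabla f(W_r)\|\gtrsim Ts$, which is term (III).

*Step 4 (Order):* By Definition 1,

$$B^2\mathcal D_B^*=\min_\mu\max_{(M_k)}\mathbb E_\mu\sum_{k=1}^B\hat S_k^\top M_k\hat S_k,$$

where the $M_k$ are positive semidefinite and $\sum_k\operatorname{tr}M_k=1$. The objective is bilinear, and both domains are compact and convex. By the minimax theorem, some $(M_k)$ satisfies

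$$\sum_{k=1}^B\|M_k^{1/2}\hat S_k\|^2\ge B^2\mathcal D_B^*\quad\text{for every sequence in }\mathcal G^B. \tag{9}$$

Define

$$h_u^0=\zeta p_u^{-1/2}\big(M_1^{1/2}e_u,\dots,M_B^{1/2}e_u\big)\in(\mathbb R^N)^B,\qquad h_u=h_u^0-\sum_vp_vh_v^0.$$

Then $\sum_up_u\|h_u\|^2\le\zeta^2$. Take $f_u(z)=L\|z\|^2/2+\langle h_u,z\rangle$ with exact gradients. With $b=1-(1-a)^E\in[T/2,T]$, the gradients $G_r=\nabla f(W_r)$ satisfy

$$G_{r+1}=(1-b)G_r-b\sum_u(\gamma_{r,u}-p_u)h_u.$$

Form $\hat S_k$ from the weights actually used in rounds $r,\dots,r+B-1$. Sum the recursion over $k$ rounds and keep the $k$th of the $B$ components:

$$b\zeta M_k^{1/2}\hat S_k=G_r^{(k)}-G_{r+k}^{(k)}-b\sum_{i<k}G_{r+i}^{(k)}.$$

Take the Euclidean norm over $1\le k\le B$ and $0\le r<R-B$. By (9) and the triangle inequality,

$$bB\zeta\sqrt{(R-B)\mathcal D_B^*}\le(2+bB)\Big(\sum_{r<R}\|G_r\|^2\Big)^{1/2}.$$

This holds for every realized sequence of orders. Since $1/16\le bB\le1/4$ and $B\le R/4$, term (IV) follows. ∎

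In this range, inspecting the updates therefore gains at most a constant factor over a schedule drawn before training.

### B. RQ2: Exact Error Floors

**Proposition 1 (Unremovable Bias):** Let $\mathcal C$ be a closed convex set of probability vectors. Suppose that $\chi_0=\min_{\mathcal C}\chi>0$, $\zeta>0$ and $\Delta\ge\zeta^2\chi_0^2/(2L)$. There is a noiseless scalar instance with bounded gradients on which

$$\|\nabla f(W_r)\|^2\ge\zeta^2\chi_0^2\quad\text{for all }r,$$

whenever all weights lie in $\mathcal C$ and all learning rates lie in $[0,1/L]$. The learning rate may vary between rounds.

*Proof:* Let $w$ attain $\chi_0$, and put $h_u=(w_u/p_u-1)/\chi_0$. Then $\sum_up_uh_u=0$ and $\sum_up_uh_u^2=1$. Optimality of $w$ gives $\sum_u\gamma_uh_u\ge\sum_uw_uh_u=\chi_0$ for all $\gamma\in\mathcal C$.

Let $f'(x)$ be $Lx$ clipped to $[-M,M]$, where $M=2\zeta\max_u|h_u|$. Set $f_u(x)=f(x)+\zeta h_ux$, and start at $-\zeta\chi_0/L$. Each local step replaces $Lx$ by a convex combination of $Lx$ and $-\zeta h_u$, so the clipping is never active. Consequently $LW_{r+1}$ is a convex combination of $LW_r$ and $-\zeta\sum_u\gamma_{r,u}h_u$. By induction, $LW_r\le-\zeta\chi_0$. ∎

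**Remark 1 (The Fixed Order):** Take $\mathcal C=\{\gamma\}$ with $\gamma\ne p$, and $T=1/(4\sqrt R)$. The right side of (1) tends to zero, whereas the left side stays at least $\zeta^2\chi^2(\gamma)$. Hence (1) is false. The slip occurs between (28) and (30) of [1], where the squared bias acquires an unjustified factor $T^2$. Theorem 1 with $B=1$ and $\mathcal D(\mu)=\chi^2(\gamma)$ is a valid replacement. Its floor $\zeta^2\chi^2(\gamma)$ has the exact constant.

**Corollary 1 (Threshold for the EMA Coefficient):** Let $\zeta>0$ and $\Delta\ge\zeta^2\chi_*^2/(2L)$. Then

$$\lim_{R\to\infty}\ \inf_{\eta\le1/L,\ \text{ordering rule}}\ \sup_{\text{instance}}\ \mathcal E_R=\zeta^2\chi_*^2,$$

with $\chi_*$ given by (3). There is a number $\delta^*(p)\in(0,1]$ such that the limit vanishes exactly when $\delta\le\delta^*(p)$ or $\delta=1$. Moreover, $\delta^*(p)=1$ only for equal shares.

*Proof:* Proposition 1 with $\mathcal C=\operatorname{conv}\mathcal G$ gives the lower bound. For the upper bound, use (7) and Lemma 2(a) with $T=R^{-1/2}$ and $B=\lfloor R^{1/4}\rfloor$.

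For $\delta<1$, condition (2) reads $P_k\le\sum_{j<k}\delta^j\big/\sum_{j<N}\delta^j$. For $k<N$, the right side decreases strictly from $1$ to $k/N$ as $\delta$ goes from $0$ to $1$. Finally $k/N\le P_k<1$, and $P_1=1/N$ only for equal shares. ∎

For example, $\delta^*(p)=p_2/p_1$ when $N=2$ and $p_1\ge p_2$. With unequal shares, moving $\delta$ toward its FedAvg value $1$ can thus destroy convergence.

### C. RQ3: Tuned Rates

Put $A=L\Delta/R$ and $\Phi_0=A+\sqrt{A\Gamma\sigma^2/E}+(As)^{2/3}$.

**Corollary 2 (Parameter Selection):** Define $\Phi$ in one of two ways.

(a) If (2) holds, let

$$\Phi=\Phi_0+\Big(A\zeta\omega\sqrt{\lceil\log_2N\rceil/\min_up_u}\Big)^{2/3}.$$

(b) For equal shares, let

$$\Phi=\Phi_0+\min\Big\{\sqrt{A\zeta^2\Lambda},\ \big(A\zeta\sqrt{N\Gamma\Lambda}\big)^{2/3}\Big\}.$$

Suppose that $R$ is large enough that $\Phi\le L\Delta$. Then $T=A/(4\Phi)$ and the corresponding schedule of Lemma 2, of length $B=\lfloor1/(4T)\rfloor$, give $\mathcal E_R\lesssim\Phi$. In case (b) with $E\ge2$, every constant $\eta\le1/(4LE)$ and every ordering rule have worst-case error $\gtrsim\Phi$.

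*Proof:* We have $1/(4R)\le T\le1/4$ and $B\asymp1/T$. Term (I) equals $A/T=4\Phi$. By Lemma 2, the order term is $\lesssim T^2\zeta^2\omega^2\lceil\log_2N\rceil/\min_up_u$ in case (a), and $\asymp\zeta^2\Lambda\min\{T,N\Gamma T^2\}$ in case (b). Substituting $T$ shows that terms (II)–(IV) are $\lesssim\Phi$.

For the converse, let $\Phi'\ge\Phi/4$ be the largest of the four summands of $\Phi$, and apply Theorem 2. If $TR<1$, the error is $\gtrsim L\Delta\ge\Phi$. Otherwise, if $T\le A/\Phi'$, term (I) is at least $\Phi'$. If $T>A/\Phi'$, then $\Phi'\ne A$, and the term among (II)–(IV) that corresponds to $\Phi'$ is $\gtrsim\Phi'$. ∎

Whenever (2) holds, the schedule thus recovers the $O(R^{-1/2})$ rate announced in [1], and heterogeneity enters only at order $R^{-2/3}$.

**Remark 2 (Client Selection in FedAvg):** Theorems 1 and 2 use only that $\mathcal G$ is a finite set of probability vectors with $\Gamma/2\le\|\gamma\|^2\le\Gamma$. Lemma 2(b) uses only that $\mathcal G$ consists of the permutations of one vector whose range $\omega$ satisfies $\omega^2\lesssim\Lambda\Gamma$.

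All of this holds for FedAvg with equal shares that averages $M\le N/2$ selected clients per round. There $\Gamma=\omega=1/M$ and $\Lambda=1/M-1/N$. Under the conditions of Corollary 2(b), the optimal rate over all adaptive selection rules is therefore

$$\Theta\Big(\Phi_0+\min\big\{\sqrt{A\zeta^2/M},\ (A\zeta\sqrt N/M)^{2/3}\big\}\Big).$$

## V. CASE STUDY

FSLog uses $N=5$ and $\delta=0.8$. With equal shares and a fixed order, the weights are approximately $(0.147,0.168,0.194,0.226,0.266)$. The worst-case floor is then about $0.044\,\zeta^2$, and either schedule of Lemma 2 removes it.

For unequal shares, condition (2) caps the combined share of the one, two, three and four largest clients at about $0.297$, $0.535$, $0.726$ and $0.878$. A single client with 30% of the data therefore rules out a convergence guarantee under every ordering rule. For $p=(0.4,0.15,0.15,0.15,0.15)$, formula (3) gives an optimal floor of about $0.020\,\zeta^2$. Removing it requires $\delta\le\delta^*(p)$ or $\delta=1$.

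## VI. CONCLUSION AND FUTURE PROSPECTS

Majorization decides whether FL-EMA can be guaranteed to converge, and schedule discrepancy determines the cost of its EMA. The schedules need no gradient information and no extra communication.

Our optimality statements compare ordering rules for FL-EMA. They do not cover methods that change the updates, such as control variates. As in [1], the analysis concerns the shared model only. For unequal shares, $\mathcal D_B^*$ is the value of a finite but large convex program, and the explicit schedule is proved optimal only in its limiting floor. An efficient schedule that is optimal within a constant for every $p$ remains open.

## APPENDIX
## PROOF OF LEMMA 2

### A. Arbitrary Shares

The vector $p+\mathbb ES_B/B$ lies in $\operatorname{conv}\mathcal G$. Hence $\mathcal D(\mu)\ge\|\mathbb E\hat S_B\|^2/B^2\ge\chi_*^2$.

For the upper bound, let $\delta^Np+v$ attain $\chi_*$, where $v\prec\kappa$. Number the clients so that $v$ is nonincreasing. A *gate* replaces two coordinates $(x_i,x_j)$ by $(1-\lambda)(x_i,x_j)+\lambda(x_j,x_i)$ for some $\lambda\in[0,1]$. Gates are the classical T-transforms [18], and related constructions occur in preemptive scheduling [19]. We first carry $\kappa$ to $v$ with few layers of gates, and then replace the gates by actual swaps.

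*Step 1 (A Shallow Circuit):* Call $x$ *admissible* on an ordered index set if the prefix sums of $x-v$ on that set are nonnegative and the total is zero. Initially $x=\kappa$ is admissible. We claim that at most one gate splits a set of size $n\ge2$ into admissible parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

Call $i$ a donor if $x_i\ge v_i$, and a receiver otherwise. Let $I(a)$ consist of the first $a$ donors and the first $\lfloor n/2\rfloor-a$ receivers, and put $t(a)=\sum_{i\in I(a)}(x_i-v_i)$. At the largest feasible $a$, the set has all donors or no receivers, so $t(a)\ge0$. Likewise $t(a)\le0$ at the smallest feasible $a$. Choose the least $a$ with $t(a)\ge0$, and write $I=I(a)$ and $t=t(a)$.

If $t=0$, use no gate. If $t>0$, then $a-1$ is feasible. Let $i$ be the last donor in $I$ and $j$ the first receiver outside $I$. Then

$$t(a-1)=t-(x_i-v_i)-(v_j-x_j)<0.$$

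If $j<i$, the prefix ending at $j$ would have sum at most $t(a-1)<0$, which is impossible. So $i<j$ and $v_i\ge v_j$, whence $t<x_i-x_j$. Moving the amount $t$ from $i$ to $j$ is therefore a gate.

Both parts now have total zero. A prefix of $I$ that contains all donors of $I$ is followed only by unchanged receivers, so its sum is nonnegative. Any other prefix of $I$ is unchanged and arises from an original prefix by deleting receivers, so its sum is nonnegative too. Symmetrically, a suffix of the complement either is preceded only by unchanged donors, or is unchanged and arises from an original suffix by deleting donors. Its sum is nonpositive in both cases. This proves the claim.

Recursing on both parts gives $v=Q_\ell\cdots Q_1\kappa$ with $\ell=\lceil\log_2N\rceil$. Each $Q_m$ is a layer of disjoint gates and has operator norm $1$.

*Step 2 (Rounding One Gate):* Given $c_0,\dots,c_{B-1}\in[-\omega,\omega]$, we construct $\xi_r\in\{0,1\}$ such that every prefix sum $\sum_{r<k}(\xi_r-\lambda)c_r$ has mean zero and variance at most $\omega^2/4$. We use a weighted form of pivotal sampling [20].

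Start with all $\xi_r=\lambda$ and scan the indices in order. Whenever two scanned entries $\xi_r,\xi_{r'}$ are fractional, move them along a line that preserves $\xi_rc_r+\xi_{r'}c_{r'}$. Go to one of the two points where the line leaves $[0,1]^2$, with probabilities that make the move centered. At least one entry becomes integral. After the scan, round any remaining fractional entry without bias.

Once $k$ entries have been scanned, their weighted sum of deviations is zero and at most one of them is fractional. That entry ends as a Bernoulli variable whose conditional mean is its current value. The stated mean and variance follow.

*Step 3 (Rounding the Circuit):* Start with $x_r^0=\kappa$ for all $r<B$. For each gate $(i,j)$ of layer $m$, run Step 2 independently with $c_r=x^{m-1}_{r,i}-x^{m-1}_{r,j}$. Swap the two coordinates in round $r$ if $\xi_r=1$, and call the result $x_r^m$. Every $x_r^m$ is a permutation of $\kappa$, so $|c_r|\le\omega$, and $\gamma_r=\delta^Np+x_r^\ell$ defines a schedule.

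Fix $k$ and put $Z_m=\sum_{r<k}(x_r^m-Q_mx_r^{m-1})$. Given the earlier layers, $Z_m$ is centered, with covariance at most

$$\frac{\omega^2}4\sum_{\text{gates }(i,j)}(e_i-e_j)(e_i-e_j)^\top\preceq\frac{\omega^2}2\,\mathrm{Id}.$$

The terms on the right of

$$\sum_{r<k}x_r^\ell-kv=\sum_{m=1}^\ell Q_\ell\cdots Q_{m+1}Z_m$$

are uncorrelated. Thus $S_k$ has mean $k(\delta^Np+v-p)$ and covariance at most $(\ell\omega^2/2)\,\mathrm{Id}$. Consequently

$$\lambda_{\max}(\mathbb E\hat S_k\hat S_k^\top)\le k^2\chi_*^2+\frac{\ell\omega^2}{2\min_up_u},$$

which proves (a).

### B. Equal Shares

Here $\Gamma=\Lambda+1/N$. The case $\delta=1$ is trivial, so assume $\delta<1$.

*Step 1 (Lower Bound):* Weight vectors have nonnegative inner products. Every sequence therefore satisfies

$$\|S_k\|^2\ge k\Gamma-\frac{k^2}N=k\Big(\Lambda-\frac{k-1}N\Big).$$

At $k=\min\{B,1+\lfloor N\Lambda/2\rfloor\}$ this is at least $k\Lambda/2\ge\Lambda\min\{B,N\Gamma\}/6$. The largest eigenvalue of $\mathbb E\hat S_k\hat S_k^\top$ is at least its trace divided by $N$, which equals $\mathbb E\|S_k\|^2$.

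*Step 2 (Greedy Schedule):* In round $k$, give larger weights to clients with smaller $S_{k,u}$, breaking ties by index. This deficit rule is in the spirit of chairman assignment [21]. It minimizes $\langle S_k,\gamma-p\rangle$, whose average over all orders is zero. Hence $\|S_k\|^2\le k\Lambda$.

Moreover, $S_{k,u}-S_{k,u'}$ and $\gamma_{k,u}-\gamma_{k,u'}$ have a nonpositive product. By induction, any two entries of $S_k$ differ by at most $\omega$. The entries sum to zero, so $\|S_k\|^2\le N\omega^2$.

Relabel the clients by one uniformly random permutation for the whole block. Then $\mathbb E\hat S_k\hat S_k^\top$ equals $N\|S_k\|^2/(N-1)$ times the projection onto $\mathbf 1^\perp$. Thus

$$\mathcal D(\mu)\le\frac{2\min\{B\Lambda,N\omega^2\}}{B^2}.$$

*Step 3 (Comparison):* It remains to show that $\omega^2\lesssim\Lambda\Gamma$. Put $m=\sum_{j<N}\delta^j\in[1,N]$.

The sequence $\kappa$ is convex, so at least $N/2$ of its entries are at most $\kappa_1-\omega/2$. Since $\kappa_1-\kappa_{j+1}\le j(1-\delta)^2$ and $\omega\ge(1-\delta)^2m/2$, at least $m/8$ entries are at least $\kappa_1-\omega/4$. This yields at least $m/8$ disjoint pairs whose entries differ by at least $\omega/4$. Each pair contributes at least $\omega^2/32$ to $\Lambda$, so $\Lambda\ge m\omega^2/256$.

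If $\delta^N\ge1/2$, then $\Gamma\ge1/N\ge1/(2m)$. Otherwise

$$\Gamma\ge\|\kappa\|^2\ge\frac{(1-\delta^N)(1-\delta^{2N})}{2m}\ge\frac3{16m}.$$

In both cases $\Lambda\Gamma\gtrsim\omega^2$, which proves (b). ∎

## REFERENCES

[1] The FSLog article on federated split learning for syslog fault diagnosis, *IEEE Internet Things J.*, 2026. Code: github.com/IoT1220/FSLog.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[5] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

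[6] R. Luo, S. U. Stich, S. Horváth, and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," *AISTATS*, 2025.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[8] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[9] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[10] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," *NeurIPS*, 2022.

[11] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[12] M. Crawshaw and M. Liu, "Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis," *NeurIPS*, 2024.

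[13] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[14] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," *NeurIPS*, 2023.

[15] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," *ICML*, 2024.

[16] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[17] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

[18] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[19] T. Gonzalez and S. Sahni, "Preemptive scheduling of uniform processor systems," *J. ACM*, vol. 25, 1978.

[20] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

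[21] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.
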